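# Near-Optimal Variance Reduced Stochastic ADMM for Every Constraint Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced stochastic ADMM methods minimize a smooth finite sum plus a regularizer $h(Ax)$ using component gradients and proximal calls to $h$. For general nonsmooth $h$, their fast rates require $A$ to have full row rank. Otherwise an $O(1/K)$ term remains after $K$ proximal calls. We determine, for every fixed matrix $A$, how many proximal calls the problem requires, up to logarithmic factors. The answer is a trimmed condition number: the $k$ largest and $k$ smallest singular values, zeros included, can be discarded for an additive price of $k$ calls. One method attains this count while using only $\widetilde O(n+\sqrt{n\kappa})$ component gradients, as if there were no regularizer. Its main ingredient replaces any number of proximal steps for $h\circ A$ at a total cost independent of the number of steps. The matching lower bound holds for each $A$ and all randomized algorithms, even when the loss is known and linear algebra is free. The results cover both strongly convex and general convex problems.

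## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^{d_1}}F(x):=f(x)+h(Ax),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

The matrix $A\in\mathbb R^{d_2\times d_1}$ is given. Each $f_i$ is convex and $L$-smooth, $f$ is $L_f$-smooth and $\mu$-strongly convex, and $h$ is convex and $M$-Lipschitz. Some minimizer satisfies $\|x^*\|\le R$. We write $\kappa=L/\mu$ and $\kappa_f=L_f/\mu$. When $A=I$, accelerated variance reduction solves (1) with $\widetilde O(n+\sqrt{n\kappa})$ component gradients (Allen-Zhu 2017).

For general $A$, the proximal map of $h\circ A$ is unavailable, and ADMM uses that of $h$ instead. Liu, Shang, and Cheng (2017) sought to bring stochastic ADMM up to the rates of accelerated methods. Their ASVRG-ADMM converges linearly if $\mu>0$ and $A$ has full row rank. For $\mu=0$, their bound has two accelerated terms and a third of order $1/K$, where $K$ is the total number of proximal calls. The graph-guided matrices in their experiments, $A=[G;I]$, do not have full row rank. This leaves the central question open: **for a given matrix $A$, how much acceleration is possible?**

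We answer this question for both oracles at once. Let $\sigma_1\ge\dots\ge\sigma_{d_2}\ge0$ be the square roots of the eigenvalues of $AA^T$, and put $\sigma_0=\sigma_1$ and $\sigma_{d_2+1}=0$. For accuracy $\varepsilon$, define

$$\mathcal K_A(\mu,\varepsilon)=\min_{0\le k\le d_2}\left\{k+\frac{\sigma_{k+1}}{\sigma_{d_2-k}/\sqrt{\kappa_f}+\sqrt{\mu\varepsilon}/M}\right\}. \tag{2}$$

Our contributions are the following.

- We give a lazy variance reduced ADMM (LVR-ADMM) that uses $\widetilde O(n+\sqrt{n\kappa})$ component gradients and, in the same run, $\widetilde O(1+\mathcal K_A)$ proximal calls. It needs no rank condition and no assumption of bounded iterates.
- We prove that, for every $A$, every randomized algorithm needs $\Omega(\mathcal K_A)-1$ proximal calls.
- We obtain both results for general convex problems, with $\mu=\varepsilon/R^2$. The optimal error after $\widetilde\Theta(k)$ proximal calls is then

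$$\varepsilon_k=\min\left\{\Big(\frac{\sigma_{k+1}}{\sigma_{d_2-k}}\Big)^2\frac{L_fR^2}{k^2},\ \frac{\sigma_{k+1}MR}{k}\right\}. \tag{3}$$

These results concern oracle complexity. As in the center-of-gravity method, we treat expectations under explicitly given log-concave densities as computable, and we make no running-time claim.

**Table 1.** Oracle calls for strongly convex problems, omitting logarithms.

| Method | Matrix | Component gradients | Calls to $h$ |
|---|---|---|---|
| ASVRG-ADMM | full row rank | $n+\kappa+\frac{\sigma_1}{\sigma_{d_2}}\sqrt{\kappa_f}$ | $\kappa+\frac{\sigma_1}{\sigma_{d_2}}\sqrt{\kappa_f}$ |
| Sliding with smoothing | any | $n\sqrt{\kappa_f}$ | $\sqrt{\kappa_f}+\sigma_1M/\sqrt{\mu\varepsilon}$ |
| Cutting planes | any | $nd_1$ | $d_1$ |
| LVR-ADMM | any | $n+\sqrt{n\kappa}$ | $1+\mathcal K_A$ |

## 2 Related Work

Given a primal point $x$ and a multiplier $\lambda$, ADMM accesses $h$ through the updates

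$$y=\operatorname{prox}_{h/\beta}(Ax+\lambda/\beta),\qquad \lambda^+=\lambda+\beta(Ax-y)\in\partial h(y). \tag{4}$$

SVRG-ADMM (Zheng and Kwok 2016) combines (4) with the gradient estimator of Johnson and Zhang (2013), and resets the multiplier by a pseudo-inverse. ASVRG-ADMM adds momentum. Fang, Cheng, and Lin (2017) obtain a non-ergodic $O(1/K)$ rate.

Among batch methods, accelerated gradient sliding (Lan and Ouyang 2022) separates the gradient count from the cost of the regularizer. Salim et al. (2022) give optimal bounds for affine constraints. Condat, Sadiev, and Richtárik (2026) prove $O(1/K^2)$ and accelerated linear rates for nonsmooth $h$ when $A$ has full row rank. All these guarantees depend on extreme singular values.

Cutting planes can handle a low-dimensional block of size $r$. Nesting them with acceleration costs $\widetilde O(r\sqrt{\kappa_f})$ full gradients (Xu 2020; Gladin, Alkousa, and Gasnikov 2021). For saddle problems, Fomin and Gasnikov (2026) reduce this to $\widetilde O(r+\sqrt{r\kappa_f})$ with $\widetilde O(r)$ calls for the small block.

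The lower bounds of Ouyang and Xu (2021) choose a worst-case matrix and hide it behind matrix-vector products. Those of Nishihara et al. (2015) concern the ADMM iteration itself. Woodworth and Srebro (2016) allow proximal oracles and randomization, in sufficiently high dimension. None of these gives the complexity for a prescribed matrix.

## 3 Lazy Variance Reduced Stochastic ADMM

We keep the assumptions stated after (1), with $\mu\le L_f\le L$ and all constants known. A *proximal call* returns $\operatorname{prox}_{h/\beta}(v)$ for a chosen $v$ and $\beta>0$.

### 3.1 The Strongly Convex Case

We first add a slack variable. Put

$$\nu=\varepsilon/M^2,\quad z=(x,u),\quad B=[A,\ \sqrt{\mu\nu}\,I],\quad \phi_i(z)=f_i(x)+\tfrac\mu2\|u\|^2,\quad \phi=\tfrac1n\textstyle\sum_i\phi_i .$$

Let $z^\circ=(x^\circ,u^\circ)$ minimize $\phi(z)+h(Bz)$. There is a multiplier $\lambda^\circ$ with

$$\lambda^\circ\in\partial h(Bz^\circ),\qquad \nabla\phi(z^\circ)=-B^T\lambda^\circ . \tag{5}$$

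Fix $k$ attaining the minimum in (2), and define

$$a_i=\sqrt{\sigma_i^2/\mu+\nu},\qquad b_i=\sqrt{\sigma_i^2/L_f+\nu},\qquad a=a_{k+1},\qquad b=b_{d_2-k},$$

$$\beta=1/(ab),\qquad \omega=\max\{1,a/b\},\qquad \chi=\sqrt\nu/a_1 .$$

Both $a$ and $b$ lie in $[\sqrt\nu,a_1]$. Let $\ell$ be the least positive integer such that

$$\ell\ge3+\ln\big(2000(k+\omega)\ell/\chi^2\big). \tag{6}$$

Algorithm 1 uses the momentum rule of ASVRG-ADMM. Where a proximal step for $h\circ B$ would be needed, it calls the routine LazyProx.

> **Algorithm 1: LVR-ADMM**
>
> **Initialize:** $z_0=0$, $\Delta=L_fR^2+2\kappa_f\varepsilon$, $\theta=\min\{\frac12,\sqrt{n/\kappa}\}$, $\eta=\frac1{3L\theta}$, $S=\lceil20/\theta\rceil$, $T=nS$.
>
> While $\Delta>\varepsilon\chi^2/(2\kappa_f)$, run the following *stage*.
>
> 1. Initialize LazyProx from $(z_0,\Delta)$, and set $\widetilde w^0=z_0$.
> 2. For $s=1,\dots,S$, write $\widetilde w=\widetilde w^{s-1}$ and compute $\nabla\phi(\widetilde w)$. For $t=(s-1)n+1,\dots,sn$, draw $i_t$ uniformly and set
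>    - $w_t=(1-\theta)\widetilde w+\theta z_{t-1}$,
>    - $g_t=\nabla\phi_{i_t}(w_t)-\nabla\phi_{i_t}(\widetilde w)+\nabla\phi(\widetilde w)$,
>    - $v_t=z_{t-1}-\eta g_t$ and $z_t=\mathrm{LazyProx}(v_t)$,
>    - $w_t^+=(1-\theta)\widetilde w+\theta z_t$.
>
>    Let $\widetilde w^s$ be the average of these $n$ points $w_t^+$.
> 3. Replace $z_0$ by $z_0^+=\frac1S\sum_{s=1}^S\widetilde w^s$, and halve $\Delta$.
>
> **Output:** the $x$-part $\hat x$ of $z_0$.

LazyProx maintains a density on primal-dual pairs $p=(z,\lambda)$. For a stage starting at $z_0=(x_0,u_0)$, set

$$\gamma=\frac{\Delta}{56\omega\ell},\qquad W=\frac{2000(k+\omega)\ell}{\Delta},\qquad \tau_0=\frac{\chi^2}{\Delta},\qquad H=\frac{AA^T}{L_f}+\nu I,$$

$$\lambda_0=-H^{-1}\big(A\nabla f(x_0)/L_f+\sqrt{\mu\nu}\,u_0\big),\qquad \|p\|_\pi^2=\frac{\mu\|z\|^2+\lambda^TH\lambda}{\gamma}.$$

The initial density is the Gaussian $\pi(p)\propto\exp(-\frac12\|p-(z_0,\lambda_0)\|_\pi^2)$. The choice of $\lambda_0$ is a ridge version of the reset of Zheng and Kwok (2016).

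The *cut at* $\bar p=(\bar z,\bar\lambda)$ uses one ADMM update:

$$y=\operatorname{prox}_{h/\beta}(B\bar z+\bar\lambda/\beta),\qquad e=B\bar z-y,\qquad \lambda^+=\bar\lambda+\beta e,$$

$$c(z,\lambda)=\langle Bz,\lambda\rangle-\langle Bz-y,\lambda-\lambda^+\rangle-\tfrac\beta2\|e\|^2 . \tag{7}$$

The bilinear terms cancel, so $c$ is affine. Write $p^\circ=(z^\circ,\lambda^\circ)$. Substitution and monotonicity of $\partial h$ give

$$c(\bar p)=\langle B\bar z,\bar\lambda\rangle+\tfrac\beta2\|e\|^2,\qquad c(p^\circ)\le\langle Bz^\circ,\lambda^\circ\rangle-\tfrac\beta2\|e\|^2 . \tag{8}$$

The routine works in *blocks*, which may span many inputs. Its state consists of an unnormalized density $\rho$, a list of cuts with pointwise maximum $m$, an affine function $\Psi$, and a weight $\tau$. Throughout, $\Phi=\Psi-\tau m$.

> **Algorithm 2: LazyProx**
>
> To *open* a block, set $\Psi=0$ and $\tau=0$, let $\bar p_1$ be the centroid of $\rho$, and start a new list with the cut at $\bar p_1$. To *close* a block, replace $\rho$ by $\rho e^{\Phi/2}$.
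>
> **Initialize:** set $\rho=\pi$ and open a block. The state persists between inputs.
>
> **On input $v$:** repeat the following until weight $W/T$ has been spent on this input. Under the probability density proportional to $\rho e^\Phi$, compute the centroid $\bar p=(\bar z,\bar\lambda)$ and $\Gamma=\langle B\bar z,\bar\lambda\rangle-\mathbb E[m]$. Then take the first applicable action.
>
> 1. *Reset.* If there are $9\ell+1$ cuts or $\|\bar p-\bar p_1\|_\pi^2>12\ell$, close the block and open another.
> 2. *Query.* If $\tau\Gamma>1$, add the cut at $\bar p$.
> 3. *Advance.* Put $\psi(z,\lambda)=\langle\bar z-v,\bar z-z\rangle/\eta+\langle B\bar z,\lambda\rangle$. Let $\Lambda$ be the Lipschitz constant of $\psi-m$ in $\|\cdot\|_\pi$. Spend weight $\alpha=\min\{\text{weight remaining},\ \tau_0,\ 1/(W\Lambda^2)\}$, and update $\Psi\leftarrow\Psi+\alpha\psi$ and $\tau\leftarrow\tau+\alpha$.
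>
> **Return:** the $\alpha$-weighted average of the points $\bar z$ used in the advances for this input.

Advances make no proximal calls. Each query removes a constant fraction of the mass of $\rho e^\Phi$. Because only half of $\Phi$ is kept when a block closes, a large movement of the centroid also removes mass. The analysis shows that enough mass always survives near $p^\circ$, so neither event can happen often.

### 3.2 The Non-Strongly Convex Case

When $f$ is only convex, we set $\mu=\varepsilon/R^2$, add $\frac\mu2\|x\|^2$ to every $f_i$, and run Algorithm 1 with target accuracy $\varepsilon/2$.

## 4 Convergence Analysis

We measure progress by the smooth part of the criterion of Zheng and Kwok (2016),

$$P(z)=\phi(z)-\phi(z^\circ)-\langle\nabla\phi(z^\circ),z-z^\circ\rangle\ \ge\ \tfrac\mu2\|z-z^\circ\|^2 .$$

The error of LazyProx is measured by

$$G_t(z)=\Big\langle\frac{z-v_t}{\eta}+B^T\lambda^\circ,\ z-z^\circ\Big\rangle,\qquad \bar G=\frac1T\sum_{t=1}^TG_t(z_t).$$

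An exact proximal step for $\eta\,h\circ B$ would give $G_t(z_t)\le0$ by monotonicity. The first lemma shows that only the average of these errors matters.

**Lemma 1.** *In each stage, $\mathbb E P(z_0^+)\le\frac15\mathbb EP(z_0)+\mathbb E\bar G$.*

**Lemma 2.** *Let $T\ge1$ and $\eta>0$ be arbitrary. For any inputs $v_1,\dots,v_T$, possibly chosen adaptively, LazyProx terminates on each input. Its total number $J$ of proximal calls satisfies*

$$\bar G+\frac{J}{5W}\le\frac{P(z_0)+\Delta}{7}.$$

Neither $W$ nor the right-hand side depends on $T$ or $\eta$. This is why the two oracle counts can be optimized together. All proofs are in the Supplementary Materials. Below,

$$\mathcal L=\log\big(2+\kappa_f+L_fR^2/\varepsilon+\sigma_1^2M^2/(\mu\varepsilon)\big).$$

### 4.1 Strongly Convex Problems

**Theorem 1.** *Let $\mu>0$. For every $A$, Algorithm 1 returns $\hat x$ with $\mathbb EF(\hat x)-F(x^*)\le\varepsilon$. It uses $O((n+\sqrt{n\kappa})\mathcal L)$ component gradients and an expected $O\big((1+\mathcal K_A(\mu,\varepsilon))\mathcal L^2\big)$ proximal calls.*

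### 4.2 General Convex Problems

**Theorem 2.** *Let $f$ be convex and $\varepsilon\le L_fR^2$. Evaluate $\mathcal K_A$ and $\mathcal L$ at $\mu=\varepsilon/R^2$. For every $A$, the method of Section 3.2 reaches expected error $\varepsilon$ with $O\big((n+\sqrt{nLR^2/\varepsilon})\mathcal L\big)$ component gradients and an expected $O((1+\mathcal K_A)\mathcal L^2)$ proximal calls.*

**Remark 1.** Up to logarithms, both gradient counts equal the high-dimensional lower bounds in terms of $n$ and $L$ for $h=0$ (Woodworth and Srebro 2016).

### 4.3 A Matching Lower Bound for Every Matrix

**Theorem 3.** *Fix any $A$, $0<\mu\le L_f$, $M>0$, $\varepsilon>0$ and $R^2\ge2\cdot10^4\,\varepsilon/\mu$. Suppose a randomized algorithm reaches expected error $\varepsilon$ on every instance of (1) with this matrix and these constants. Then on some such instance it makes at least*

$$\mathcal K_A(\mu,\varepsilon)/21000-1$$

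*proximal calls in expectation. This holds even if all $f_i$ equal one quadratic that is disclosed to the algorithm.*

*For general convex problems with $\varepsilon\le L_fR^2/(2\cdot10^4)$, the bound holds for $\mathcal K_A(\varepsilon/R^2,\varepsilon)$ with another absolute constant.*

**Remark 2.** Take $\mu=\varepsilon/R^2$ and $\varepsilon=\varepsilon_k>0$ from (3). The fraction in (2) at index $k$ then lies in $[k/2,k]$. It is nonincreasing in the index, so $k/2\le\mathcal K_A\le2k$. Thus Theorems 2 and 3 give the rate (3) in their common range of $\varepsilon$.

### 4.4 Connections to Related Work

The choice $k=0$ in (2) gives the familiar orders $(\sigma_1/\sigma_{d_2})\sqrt{\kappa_f}$ and $\sigma_1M/\sqrt{\mu\varepsilon}$. The choice $k=r=\operatorname{rank}A$ gives $\widetilde O(r)$ proximal calls with $\widetilde O(\sqrt{\kappa_f})$ gradients when $n=1$. For bilinear coupling and a proximal oracle, this improves the gradient count $r+\sqrt{r\kappa_f}$ of Fomin and Gasnikov (2026), whose setting is more general. Intermediate values of $k$ resemble the outlier bounds for conjugate gradients (Axelsson and Lindskog 1986), although here $f$ need not be quadratic and $h$ need not be smooth.

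Several ingredients come from earlier work. The cuts (7) are lowered affine pieces of the function of Fitzpatrick (1988), and primal-dual cuts from proximal calls underlie projective splitting (Eckstein and Svaiter 2008). Dong et al. (2022) query lazily at centroids of exponentially tilted measures. Garber and Kretzu (2022) amortize inexact projections over an online run. Comparison with a Gaussian is standard for exponential weights (van der Hoeven, van Erven, and Kotłowski 2018). Our lower bound uses rotation invariance in the manner of Sun et al. (2019) and Braverman et al. (2020).

## 5 Examples

We evaluate (2) for three families of matrices. The bounds are worst-case over $h$, so they do not restrict methods that exploit a formula for a particular regularizer.

### 5.1 Graph-Guided Regularization

Let $A=[G;I]$, where $G$ is the signed incidence matrix of a bounded-degree graph with $E$ edges. Then $d_1$ singular values are of order one and $E$ are zero, so

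$$\mathcal K_A\asymp\min\big\{d_1,\ E+\sqrt{\kappa_f},\ M/\sqrt{\mu\varepsilon}\big\}.$$

For general convex problems with $E\ge d_1$, this is $\min\{d_1,MR/\varepsilon\}$. On every such graph, the $1/K$ term of ASVRG-ADMM is therefore unavoidable until $K$ is of order $d_1$. Exact linear solves and preconditioning cannot remove it.

### 5.2 A Few Additional Rows

Let $A=[C;I]$, where $C$ is any matrix with $r$ rows. Then $\sigma_{r+1}\le1\le\sigma_{d_2-r}$, so $\mathcal K_A\le r+\sqrt{\kappa_f}$. Although $A$ lacks full row rank, the rate $\widetilde O(L_fR^2/K^2)$ holds after $\widetilde O(r)$ calls. The norm of $C$ enters only through logarithms.

### 5.3 Differences on a Chain

For the first-difference matrix, $\sigma_{d_2-k}=2\sin\frac{(k+1)\pi}{2d_1}$ for $k<d_2$. This gives

$$\mathcal K_A\asymp\min\big\{d_1,\ d_1^{1/2}\kappa_f^{1/4},\ M/\sqrt{\mu\varepsilon}\big\}.$$

The middle term is the square root of the condition-number bound $d_1\sqrt{\kappa_f}$. For general convex problems it corresponds to the rate $\widetilde O(d_1^2L_fR^2/K^4)$.

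## 6 Conclusions

We characterized the proximal complexity of (1) for every matrix, up to logarithmic factors, and attained it together with the near-optimal number of component gradients. The trimmed spectrum in (2) replaces full row rank as the condition that decides how far stochastic ADMM can be accelerated. The exact logarithmic factors, and an implementation with cheap iterations, remain open.

---

# Supplementary Materials

## Proof of Lemma 1

Condition on the history before $i_t$ is drawn. Put $\hat g_t=g_t-\nabla\phi(z^\circ)$, so that $\mathbb E\hat g_t=\nabla P(w_t)$, and let

$$D_t=P(\widetilde w)-P(w_t)-\langle\nabla P(w_t),\widetilde w-w_t\rangle\ge0 .$$

Each $\phi_i$ is convex and $L$-smooth. As in Lemma 1 of Liu, Shang, and Cheng (2017),

$$\mathbb E\|\hat g_t-\nabla P(w_t)\|^2\le\mathbb E\|\nabla\phi_{i_t}(w_t)-\nabla\phi_{i_t}(\widetilde w)\|^2\le2LD_t .$$

Since $w_t^+-w_t=\theta(z_t-z_{t-1})$, smoothness and Young's inequality give

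$$P(w_t^+)\le P(w_t)+\theta\langle\hat g_t,z_t-z_{t-1}\rangle+\frac{3L\theta^2}2\|z_t-z_{t-1}\|^2+\frac{\|\hat g_t-\nabla P(w_t)\|^2}{4L}.$$

The last term has expectation at most $D_t/2\le(1-\theta)D_t$. Next, $\theta(w_t-z_{t-1})=(1-\theta)(\widetilde w-w_t)$ and $P(z^\circ)=0$, so convexity gives

$$\theta\,\mathbb E\langle\hat g_t,z^\circ-z_{t-1}\rangle\le-\theta P(w_t)+(1-\theta)\big(P(\widetilde w)-P(w_t)-D_t\big).$$

Finally, by (5),

$$G_t(z_t)=\langle\hat g_t,z_t-z^\circ\rangle+\frac{\|z_t-z^\circ\|^2-\|z_{t-1}-z^\circ\|^2+\|z_t-z_{t-1}\|^2}{2\eta}.$$

Combining these with $\theta/\eta=3L\theta^2$ yields

$$\mathbb EP(w_t^+)\le(1-\theta)P(\widetilde w)+\theta\,\mathbb EG_t(z_t)+\frac{3L\theta^2}{2}\mathbb E\big[\|z_{t-1}-z^\circ\|^2-\|z_t-z^\circ\|^2\big].$$

Take full expectations and sum over the stage. Apply convexity to each $\widetilde w^s$, and use $\|z_0-z^\circ\|^2\le2P(z_0)/\mu$. This gives

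$$n\theta\sum_{s=1}^S\mathbb EP(\widetilde w^s)\le(n+3\kappa\theta^2)\,\mathbb EP(z_0)+\theta nS\,\mathbb E\bar G .$$

Divide by $n\theta S$. The lemma follows from $\kappa\theta^2\le n$, $\theta S\ge20$ and convexity of $P$. ∎

## Proof of Lemma 2

Call a probability density *regular* if it equals $\pi$ times a log-concave function. Since $\Phi$ is concave, the normalizations of $\rho$ and $\rho e^\Phi$ are always regular.

**Property 1.**

(a) *Under a log-concave density, every closed half-space containing the centroid has probability at least $1/\mathrm e$* (Lovász and Vempala 2007, Lemma 5.12).

(b) *Under a regular density, every function $r$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\pi$ satisfies $\ln\mathbb Ee^r\le\mathbb Er+\Lambda^2/2$* (Ledoux 2001, Section 5.1).

(c) *Regular densities $\rho_1,\rho_2$ with centroids $p_1,p_2$ satisfy $\int\sqrt{\rho_1\rho_2}\le\exp(-\|p_1-p_2\|_\pi^2/8)$.*

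To obtain (c), let $r(p)=\frac12\langle p_2-p_1,p\rangle_\pi$. By Cauchy–Schwarz, the integral is at most $(\mathbb E_{\rho_1}e^{r}\,\mathbb E_{\rho_2}e^{-r})^{1/2}$. Now apply (b) to both factors.

We bound the mass $Z=\int\rho$, initially one, from above and below. The arguments are deterministic and apply to any realized sequence of inputs.

**Lemma 3.** *Closing a block by a reset decreases $\ln Z$ by at least $\ell$. Closing a block at any other time increases $\ln Z$ by at most $\ell/2$.*

*Proof.* Within the block we track $Y=\ln(\int\rho e^\Phi/\int\rho)$, which starts at zero.

*Queries.* At a query, $\tau>0$. Consider the log-concave probability density on pairs $(p,s)$ proportional to

$$\rho(p)\,e^{\Psi(p)-\tau s}\,\mathbf 1\{s\ge m(p)\}.$$

Its $p$-marginal is proportional to $\rho e^\Phi$, and its centroid is $(\bar p,\mathbb Em+1/\tau)$. By (8) and $\tau\Gamma>1$, the new cut satisfies $c(\bar p)>\mathbb Em+1/\tau$. Property 1(a) gives $\Pr[s\ge c(p)]\le1-1/\mathrm e$. This probability is exactly the factor by which $\int\rho e^\Phi$ changes when $m$ becomes $\max\{m,c\}$. Hence each query decreases $Y$ by at least $1/3$.

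*Advances.* Write $\bar p-\bar p_1=(z',\lambda')$. Let $c_1$ be the first cut of the block and $e_1$ its residual. Since $\mathbb Em\ge c_1(\bar p)$, formula (7) gives

$$\begin{aligned}\Gamma&\le\langle Bz'+e_1,\lambda'-\beta e_1\rangle+\tfrac\beta2\|e_1\|^2\\
&\le\frac{\|\lambda'\|^2}{2\beta}+\frac\beta2\|Bz'\|^2\ \le\ \frac{\gamma}{2\chi^2}\|\bar p-\bar p_1\|_\pi^2\ \le\ \frac{6\ell\gamma}{\chi^2}\ \le\ \frac1{\tau_0}.\end{aligned}$$

The second inequality maximizes over $e_1$. The third uses $H\succeq\nu I$, $\|B\|^2=\mu a_1^2$ and $\nu\le1/\beta\le a_1^2$. The fourth holds because no reset was triggered. No query was triggered either, so $\Gamma\le1/\max\{\tau,\tau_0\}$.

The advance adds $\alpha(\psi-m)$ to $\Phi$, and $\mathbb E[\psi-m]=\Gamma$. By Property 1(b), $Y$ increases by at most

$$\alpha\Gamma+\frac{\alpha^2\Lambda^2}{2}\le\frac{\alpha}{\max\{\tau,\tau_0\}}+\frac{\alpha}{2W}.$$

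Each $\alpha$ is at most $\tau_0$, and their sum is at most $W$. By (6), all advances in the block together add at most

$$\int_0^W\frac{dt}{\max\{\tau_0,t-\tau_0\}}+\frac12\le\frac52+\ln\frac W{\tau_0}\le\ell .$$

*Closing.* A block with $j$ cuts therefore has $Y\le\ell-(j-1)/3$. Apply Property 1(c) to the normalizations of $\rho$ and $\rho e^\Phi$. Closing changes $\ln Z$ by at most

$$Y/2-\|\bar p-\bar p_1\|_\pi^2/8 .$$

This is always at most $\ell/2$. It is at most $-\ell$ if $j=9\ell+1$ or $\|\bar p-\bar p_1\|_\pi^2>12\ell$. ∎

**Lemma 4.** *After any number of blocks have been closed,*

$$\ln Z\ge\frac12\sum\alpha\,G_t(\bar z)-\frac72\gamma\omega\ell W-\frac{2P(z_0)}\gamma-4k\ell .$$

*The sum runs over the advances in these blocks, and $t$ indexes the input being processed at each advance.*

*Proof.* We compare $\pi$ with a Gaussian centered at $p^\circ$ that is narrow in the outlying singular directions.

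*Step 1: the comparison measure.* Let $q_1,\dots,q_{d_2}$ be orthonormal eigenvectors of $AA^T$, ordered as the $\sigma_i$. They diagonalize $BB^T$ and $H$, with eigenvalues $\mu a_i^2$ and $b_i^2$. Hence there are coordinates $\zeta$ for $z$ and $\zeta'$ for $\lambda$, orthonormal in $\|\cdot\|_\pi$, such that

$$Bz=\sqrt\gamma\sum_{i\le d_2}a_i\zeta_iq_i,\qquad \lambda=\sqrt\gamma\sum_{i\le d_2}\frac{\zeta_i'}{b_i}q_i .$$

For $i\le d_2$, put $s_i=1$ if $k<i\le d_2-k$, and $s_i=\chi$ otherwise. Since $\chi a_i\le\sqrt\nu\le b_i$ and $\chi/b_i\le1/a_1$, in both cases

$$s_ia_i\le a,\qquad s_i/b_i\le1/b,\qquad s_ia_i/b_i\le\omega . \tag{9}$$

Let $Q$ be the law of $p^\circ+(\delta z,\delta\lambda)$, where the perturbation has independent centered Gaussian coordinates. Coordinates $\zeta_i$ and $\zeta_i'$ have standard deviation $s_i$ for $i\le d_2$. The remaining coordinates have standard deviation one.

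*Step 2: its distance from $\pi$.* The vector $\lambda_0$ minimizes the nonnegative quadratic

$$\lambda\mapsto\|\nabla f(x_0)+A^T\lambda\|^2/L_f+\|\sqrt\mu\,u_0+\sqrt\nu\,\lambda\|^2,$$

whose Hessian is $2H$. Evaluating it at $\lambda^\circ$ and using (5) gives

$$(\lambda^\circ-\lambda_0)^TH(\lambda^\circ-\lambda_0)\le\frac{\|\nabla f(x_0)-\nabla f(x^\circ)\|^2}{L_f}+\mu\|u_0-u^\circ\|^2\le2P(z_0).$$

Also $\mu\|z^\circ-z_0\|^2\le2P(z_0)$. At most $4k$ coordinates are narrowed, and each contributes at most $\ln(1/\chi)\le\ell$ to the relative entropy. Thus

$$\mathrm{KL}(Q\|\pi)\le2P(z_0)/\gamma+4k\ell . \tag{10}$$

*Step 3: the cuts under $Q$.* Fix a block. Its cuts $c_j$ are taken at points $\bar p_j$ with $\|\bar p_j-\bar p_1\|_\pi^2\le12\ell$, and have residuals $e_j$. By (7),

$$c_j\big(p^\circ+(\delta z,\delta\lambda)\big)=c_j(p^\circ)+\langle B\bar z_1,\delta\lambda\rangle+\langle B\delta z,\bar\lambda_1\rangle+U_j+V_j,$$

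where

$$U_j=\langle B(\bar z_j-\bar z_1),\delta\lambda\rangle+\langle B\delta z,\bar\lambda_j-\bar\lambda_1\rangle,\qquad V_j=\langle e_j,\beta B\delta z-\delta\lambda\rangle .$$

The two middle terms have mean zero and do not depend on $j$. By (9),

$$\operatorname{Var}U_j\le12\ell\gamma^2\omega^2,\qquad \operatorname{Var}V_j\le\gamma(\beta^2a^2+b^{-2})\|e_j\|^2\le2\gamma\omega\beta\|e_j\|^2 .$$

So $U_j+V_j$ is a centered Gaussian with variance at most $24\ell\gamma^2\omega^2+4\gamma\omega\beta\|e_j\|^2$. It follows that

$$\mathbb E\exp\left(\frac{U_j+V_j-\frac\beta2\|e_j\|^2}{4\gamma\omega}\right)\le\exp(3\ell/4).$$

There are at most $9\ell+1\le\exp(\ell)$ cuts, since (6) forces $\ell\ge10$. Bound the maximum of these exponentials by their sum, and apply Jensen's inequality and (8). We obtain

$$\mathbb E_Q\,m\le\langle Bz^\circ,\lambda^\circ\rangle+7\gamma\omega\ell .$$

*Step 4: summation.* Each $\psi$ is affine, and $\psi(p^\circ)-\langle Bz^\circ,\lambda^\circ\rangle=G_t(\bar z)$. The final $\Phi$ of a block therefore satisfies

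$$\mathbb E_Q\Phi\ge\sum\alpha\,G_t(\bar z)-7\gamma\omega\ell\,\tau,$$

with the sum taken over that block. The final weights $\tau$ of all blocks sum to at most $W$. Since $\rho=\pi\exp(\frac12\sum_{\text{blocks}}\Phi)$, Jensen's inequality gives

$$\ln Z\ge\tfrac12\sum_{\text{blocks}}\mathbb E_Q\Phi-\mathrm{KL}(Q\|\pi).$$

The claim follows from (10). ∎

**Proof of Lemma 2.** We first check termination on a given input. The finitely many quadratics $G_t$ seen so far are bounded below, and the total weight is at most $W$. Lemma 4 thus bounds $\ln Z$ below, and Lemma 3 allows only finitely many resets. Within one block and one input there are finitely many cuts, and $\bar z$ is bounded at all advances. Hence $\Lambda$ is bounded, and there are finitely many advances.

After input $T$, close the last block. If there were $N$ blocks, then $J\le10\ell N$, and Lemma 3 gives

$$\ln Z\le-(N-1)\ell+\ell/2\le-J/10+3\ell/2 .$$

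Convexity of $G_t$ gives $\sum\alpha G_t(\bar z)\ge W\bar G$. Combining these with Lemma 4 and substituting $\gamma$ and $W$,

$$\bar G+\frac J{5W}\le7\gamma\omega\ell+\frac2W\Big(\frac{2P(z_0)}{\gamma}+4k\ell+\frac{3\ell}2\Big)\le\frac\Delta8+0.112\,P(z_0)+0.004\,\Delta .$$

This is at most $(P(z_0)+\Delta)/7$. ∎

## Proof of Theorem 1

Minimizing $\phi(z)+h(Bz)$ over $u$ gives $F_\nu(x)=f(x)+h_\nu(Ax)$, where $h_\nu$ is the Moreau envelope of $h$ with parameter $\nu$. Thus $x^\circ$ minimizes $F_\nu$. This function is $\mu$-strongly convex and $(L_f+\sigma_1^2/\nu)$-smooth, and $F-\varepsilon/2\le F_\nu\le F$.

It follows that $\|x^\circ-x^*\|^2\le\varepsilon/\mu$. By (5), $\mu\|u^\circ\|^2=\nu\|\lambda^\circ\|^2\le\varepsilon$. Hence

$$P(0)\le\tfrac{L_f}2\|x^\circ\|^2+\tfrac\varepsilon2\le L_fR^2+2\kappa_f\varepsilon .$$

We claim that $\mathbb EP(z_0)\le\Delta$ before every stage and at termination. All expectations are finite, because the only randomness is a finite sequence of indices. The claim holds initially. If it holds before a stage, Lemmas 1 and 2 give

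$$\mathbb EP(z_0^+)+\frac{\mathbb EJ}{5W}\le\frac\Delta5+\frac{2\Delta}7<\frac\Delta2 .$$

Both terms on the left are nonnegative. This proves the claim for the next stage, and also shows that $\mathbb EJ\le5000(k+\omega)\ell$.

At termination, smoothness of $F_\nu$ gives

$$\mathbb EF(\hat x)-F(x^*)\le\frac\varepsilon2+\frac{L_f+\sigma_1^2/\nu}{\mu}\,\mathbb EP(z_0)\le\frac\varepsilon2+\frac{\kappa_f}{\chi^2}\Delta\le\varepsilon .$$

Since $\chi^{-2}=1+\sigma_1^2M^2/(\mu\varepsilon)$, there are $O(\mathcal L)$ stages. Each uses $O(nS)=O(n+\sqrt{n\kappa})$ component gradients. Moreover,

$$\omega\le1+\frac{\sigma_{k+1}}{\sqrt{\sigma_{d_2-k}^2/\kappa_f+\mu\nu}},$$

so $k+\omega\le1+2\mathcal K_A$. Taking index zero in (2) gives $\mathcal K_A\le1/\chi$, and (6) then gives $\ell=O(\mathcal L)$. Each stage therefore makes $O((1+\mathcal K_A)\mathcal L)$ proximal calls in expectation. ∎

## Proof of Theorem 2

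Let $\widetilde F=F+\frac\mu2\|\cdot\|^2$ with $\mu=\varepsilon/R^2\le L_f$. Its minimizer has norm at most $R$, and

$$F(\hat x)-F(x^*)\le\widetilde F(\hat x)-\min\widetilde F+\varepsilon/2 .$$

The smoothness constants at most double. Doubling $L_f$ and halving $\varepsilon$, with $\mu$ fixed, increases (2) by at most a factor $\sqrt2$. Theorem 1 gives the result. ∎

## Proof of Theorem 3

The notation introduced in this proof is local to it. We show that solving (1) distinguishes random subspaces of two nearby dimensions, and that distinguishing them takes many projections.

**Step 1: the instances.** Let $D=\lfloor\mathcal K_A/65\rfloor$. We may assume $D\ge32$, since otherwise the bound is negative. As $\mathcal K_A\le d_2$, we have $2D\le d_2$. Put $\sigma_+=\sigma_D$ and $\sigma_-=\sigma_{d_2-D+1}$. Taking index $D-1$ in (2) gives

$$\sigma_+\ge64D\big(\sigma_-/\sqrt{\kappa_f}+\sqrt{\mu\varepsilon}/M\big)>0. \tag{11}$$

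Let $Y_1$ and $Y_2$ be spanned by the first $D$ and last $D$ eigenvectors of $AA^T$, and put $Y=Y_1\oplus Y_2$. Let $X_1=A^TY_1$, with orthogonal projector $\Pi$. We identify $X_1,Y_1,Y_2$ with $\mathbb R^D$ through singular vectors. Then $A$ acts from $X_1$ to $Y_1$ as $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_D)$.

Draw a $2D\times(D+2)$ standard Gaussian matrix. Let $V^+\subset Y$ be its column span, and let $V^-$ be the span of its first $D-2$ columns. Write these first columns as $[G_1;G_2]$, according to $Y_1\oplus Y_2$. Independently draw $g\sim N(0,200\mu\varepsilon I)$ in $X_1$. For $V\in\{V^+,V^-\}$, let $\Pi_U$ project onto $U=Y\cap V^\perp$, and define

$$f(x)=\frac\mu2\|\Pi x\|^2+\frac{L_f}2\|x-\Pi x\|^2-\langle g,x\rangle,\qquad h(y)=M\|\Pi_Uy\| .$$

These functions have the required constants. One projection onto $V$ suffices to evaluate $h$, or its proximal map with any step size. Write $F^*=\min F$.

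**Step 2: the optimal values differ.** Define the linear map $N:X_1\to Y$ by

$$Nv=\big(\Sigma^{-1}v,\ -G_2(G_2^TG_2)^{-1}G_1^T\Sigma^{-1}v\big).$$

Its range is orthogonal to $V^-$. For a $D\times p$ standard Gaussian matrix $G$ with $p\le D-2$, the inverse Wishart formula is $\mathbb E(G^TG)^{-1}=I/(D-p-1)$. Here $p=D-2$, so

$$\mathbb E\|N\|_F^2=(D-1)\operatorname{tr}\Sigma^{-2}\le D^2/\sigma_+^2 .$$

Let $g'$ be the orthogonal projection of $g$ onto $\{v:Nv\perp V\}$, and put $\lambda=Ng'\in U$. This subspace is independent of $g$. It is all of $X_1$ when $V=V^-$, and has codimension at most four when $V=V^+$. By Markov's inequality, each of the following holds with probability at least $0.95$:

$$\|\lambda\|^2\le4000\,\mu\varepsilon D^2/\sigma_+^2,\qquad \|g-g'\|^2\le16000\,\mu\varepsilon .$$

On the first event, (11) gives $\|\lambda\|\le M$ and $\sigma_-^2\|\lambda\|^2\le L_f\varepsilon$. In particular, $h(y)\ge\langle\lambda,y\rangle$ for all $y$. Also $\Pi A^T\lambda=g'$, and the rest of $A^T\lambda$ has norm at most $\sigma_-\|\lambda\|$. Minimizing $f(x)+\langle A^T\lambda,x\rangle$ gives

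$$F^*\ge-\frac{\|g-g'\|^2}{2\mu}-\frac\varepsilon2 . \tag{12}$$

For $V=V^-$, it follows that $F^*\ge-\varepsilon/2$ with probability at least $0.95$.

For $V=V^+$, use (12), $F(0)=0$ and strong convexity. With probability at least $0.9$,

$$\|x^*\|^2\le-2F^*/\mu\le16001\,\varepsilon/\mu\le R^2 .$$

Furthermore, $\dim(V^+\cap Y_1)\ge2$. So $X_1$ contains a plane, independent of $g$, on which $h(Ax)=0$. Minimizing over that plane gives $F^*\le-100\varepsilon X$, where $X$ is chi-squared with two degrees of freedom. We have $\Pr[X\ge0.2]=\exp(-0.1)>0.9$. Thus, with probability at least $0.8$, the instance satisfies all assumptions and $F^*\le-20\varepsilon$.

**Step 3: an optimizer gives a test.** Suppose the algorithm makes at most $K$ expected proximal calls on every instance satisfying the assumptions. Let $\mathcal E$ be the event that it stops within $10K$ calls and returns $\hat x$ with $F(\hat x)\le-10\varepsilon$. By Step 2 and Markov's inequality for the error and the number of calls,

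$$\Pr\nolimits_{V^+}[\mathcal E]\ge0.8\cdot0.8=0.64,\qquad \Pr\nolimits_{V^-}[\mathcal E]\le0.05 . \tag{13}$$

The second bound does not require the algorithm to be correct. The event $\mathcal E$ is determined by $g$, the algorithm's random seed, and $q=\lfloor10K\rfloor+1$ adaptive projections onto $V$. The last projection evaluates $F(\hat x)$.

**Step 4: the test needs many projections.** Suppose $q\le D/32$, and condition on $g$ and the seed. The projector is known on the span of earlier queries and answers. We may therefore assume that each query is a unit vector of $Y$ orthogonal to that span.

After $i$ queries, the span almost surely has dimension $2i$, is invariant under the projector, and meets $V$ in dimension $i$. The conditional law of $V$ is invariant under orthogonal maps that fix this span pointwise. So the rest of $V$ is a uniformly random subspace of dimension $\dim V-i$ in its orthogonal complement.

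The answer to the next query $v$ is therefore

$$\vartheta v+\sqrt{\vartheta(1-\vartheta)}\,v',$$

where $v'$ is a uniform unit vector orthogonal to $v$ and the known span, independent of $\vartheta$. Put $r=(D-2-i)/2\ge D/4$. The law of $\vartheta$ is $\mathrm{Beta}(r+2,r)$ under $V^+$ and $\mathrm{Beta}(r,r+2)$ under $V^-$. Their relative entropy is

$$2\,\mathbb E_{\mathrm{Beta}(r+2,r)}\ln\frac{\vartheta}{1-\vartheta}=2\Big(\frac1r+\frac1{r+1}\Big)\le\frac{16}D .$$

By the chain rule, the two transcripts have relative entropy at most $16q/D\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, contradicting (13). Hence $q>D/32$, and

$$K>D/320-1/10\ge\mathcal K_A/21000-1 .$$

For general convex problems, apply this result with $\mu=C\varepsilon/R^2\le L_f$ and $C=2\cdot10^4$. By (2), $\mathcal K_A(C\varepsilon/R^2,\varepsilon)\ge\mathcal K_A(\varepsilon/R^2,\varepsilon)/\sqrt C$, which proves the last assertion. ∎
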